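\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsmath}
\biboptions{numbers,sort&compress}
\newproof{proof}{Proof}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\M}{{\rm M}}
\newcommand{\uM}{\M^\star}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\card}{card}
\newcommand{\EOP}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Exact Uniform Global Minimum Sharing with Two Variables per Agent
on Fixed Directed Networks with Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how a network of agents can learn the least of their
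private numbers from an arbitrary initial state. The methodology of Bin and
Parisini gives either exact or uniform convergence, and it needs a positive
lower bound on the minimum. We give a continuous, time-invariant update law
with two real variables per agent which needs no such bound and makes a set
of exact steady states globally uniformly asymptotically stable. The result
holds on every fixed directed network in which each agent can be reached from
a holder of the minimum, under delays and update intervals with an unknown
bound. Bounded noise causes an asymptotic estimation error at most
proportional to its size. We also prove that no continuous time-invariant law
with one variable per agent, and with an estimate depending continuously on
that variable alone, always converges to stable exact equilibria. The
constants in our bounds are at least exponential in the network size. On
strongly connected networks, a third variable makes the noise-free convergence
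bound polynomial in the network size and in the delay bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Problem Description, Objectives and Context}

Each agent $i$ of a set $\cN$ of $N$ agents holds a number $\M_i\in\R$ and
receives data from a neighborhood $[i]\subset\cN$. All the agents must learn
\[
\uM:=\min_{i\in\cN}\M_i .
\]
Taking minima over neighborhoods repeatedly solves the problem if the
estimates are correctly initialized. However, it never removes an estimate
that is too small, such as one left behind after an increase of $\uM$.

Bin and Parisini \cite{BP} address this issue with the projected consensus law
\begin{equation}\label{e.BP}
x_i^+=\Pi_{[\mu_i,\M_i]}\Big[{\rm e}^{h_i^t}x_i+k_i\sum_{j\in[i]}(x_j-x_i)\Big],
\end{equation}
where $\mu_i\in(0,\uM]$ is a known lower bound and $h_i$ is an excitation
signal. Their main theorem offers two alternatives. Periodic excitation gives
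global uniform asymptotic stability of an approximate steady state. Vanishing
excitation gives exact convergence, with transients that become longer as the
initial time grows. They leave delays, noise and time-varying networks for
future work.

We determine when the compromise between exactness and uniformity is
unavoidable, and we remove it while keeping continuity, stability and
decentralized tuning. We also treat delays and noise on a fixed network.

\subsection{Motivating Applications}

The applications considered in \cite{BP} are the computation of a common
cruise speed for vehicles and leader election. In both, the numbers $\M_i$ can
change at any time, so the algorithm cannot count on a coordinated restart.
When the agents use wireless broadcast, links may be one-way, messages may be
late or lost, and a sender may not know who hears it. For vehicles, it also
matters that a small error in a message causes only a small change in the
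speed reference.

\subsection{Related Works and State of the Art}

Besides \cite{BP}, the closest work is that of Deplano, Franceschelli and Giua
\cite{DFG}. They give a scalar protocol with a steady-state error, and an
exact finite-time protocol that needs an upper bound $\Delta$ on the diameter
and stores $\Delta+1$ variables per agent. Max-consensus from a prescribed
initialization is studied under delays in \cite{Gia} and under noise in
\cite{Mun}. In continuous time, finite-time tracking protocols are known for
undirected \cite{Lip} and strongly connected directed networks \cite{Fur}.

Optimization methods give exact convergence with constant gains. The
primal-dual method of Lei, Chen and Fang \cite{LCF}, applied to our problem,
already uses only two variables per agent. Its convergence theorem requires an
undirected graph, synchronous updates, and a common stepsize bounded in terms
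of the Laplacian spectrum. The ADMM protocols of \cite{DBFJ,Open} converge
linearly on undirected graphs and store variables for each link. The methods
of Shahriari-Mehr and Panahi \cite{DAGP,ASY} handle local constraints on
directed graphs, with asynchrony in \cite{ASY}. They use several auxiliary
variables, common tuning parameters, and a weight matrix with prescribed
column sums, which requires senders to have information on their receivers.

Combinatorial algorithms remove obsolete values through pointers, hop counts
or restarts. Examples are the maximum tracking algorithm of \cite{HOT}, the
self-stabilizing algorithms for one-way links of \cite{AB}, and the leader
election algorithm of \cite{MADB}, which needs no knowledge of the network and
stabilizes in a time linear in the diameter. We do not improve on that speed.
These algorithms rely on exact comparisons and discrete resets, whereas we
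seek continuous laws whose error is controlled by the size of the
perturbations.

\subsection{Contributions \& Organization of the Paper}

We replace both $\mu_i$ and $h_i$ in \eqref{e.BP} by one additional state
variable. On a fixed network in which every agent can be reached from a holder
of $\uM$, we prove the following.
\begin{enumerate}[(a)]
\item Without noise, convergence is exact, global, uniform and stable, under
bounded delays and bounded update intervals. The agents know nothing about
$\uM$, the size of the network, or the delays (Theorem~\ref{t.main}).
\item Under bounded noise of any size, the asymptotic estimation error is at
most proportional to the noise, with a gain independent of the numbers $\M_i$
(Theorem~\ref{t.main}).
\item The compromise found in \cite{BP} holds for all equicontinuous laws
whose only state is the estimate. Among continuous time-invariant laws whose
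estimate is a continuous function of the local state, two is the least
dimension that allows global convergence to stable exact equilibria
(Theorem~\ref{t.one}).
\item If the network is strongly connected, a third variable makes the
constants of the noise-free bounds polynomial in $N$ and in the delay bound
(Theorem~\ref{t.fast}).
\end{enumerate}
To our knowledge, no earlier continuous law of fixed dimension has
property (a).

Section~\ref{s.pre} describes the communication model, and
Section~\ref{s.law} the update laws. The results are stated in
Section~\ref{s.res}. Examples and concluding remarks follow in
Sections~\ref{s.ex} and~\ref{s.con}. The main theorem is proved in
Section~\ref{s.pf}, and the remaining proofs are in the appendices.

\section{Preliminaries}\label{s.pre}

\subsection{Notation}
We write $|\cdot|$ for the maximum norm, $\one$ for the vector of ones,
$a_+:=\max\{a,0\}$, and $\Pi_{[a,b]}[s]:=\min\{\max\{s,a\},b\}$. Time is
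written as a superscript, time intervals consist of integers, and empty sums
are zero. Inequalities between vectors are componentwise.

\subsection{Communication Networks}
The set $[i]$ contains $i$ and the agents from which $i$ receives data. Agent
$i$ is \emph{reachable} from $j$ if there are $j=j_0,\dots,j_n=i$, with
$n\ge0$, such that $j_{l-1}\in[j_l]$ for $l=1,\dots,n$. The network is
\emph{strongly connected} if this holds for all $i$ and $j$. We use the
partially asynchronous model of \cite[Chapter~7]{BT}, with errors added.

\begin{definition}\label{d.sol}
Let $B\in\N$ and $\delta\ge0$. A \emph{$(B,\delta)$-solution} of an update
law, starting at $t_0$, has arbitrary values on $[t_0-B,t_0]$ and evolves as
follows for $t\ge t_0$. Each agent $i$ has a set $\cT_i$ of update times that
meets every interval $[t,t+B]$. If $t\notin\cT_i$, the agent keeps its state.
If $t\in\cT_i$, it applies the law using
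\begin{itemize}
\item its own current state;
\item a number $\M_i^t$ in place of $\M_i$, with $|\M_i^t-\M_i|\le\delta$;
\item for each $j\in[i]\setminus i$, the state of $j$ at some time
$\tau_{ij}(t)\in[t-B,t]$, with an error of at most $\delta$ in each component.
\end{itemize}
\end{definition}
We set $\tau_{ii}(t):=t$, and we call $[t-B,t]$ the \emph{window} at $t$.
Messages may arrive out of order. The setting of \cite{BP} is $B=\delta=0$.

\subsection{Stability and Convergence Notions}
A point is \emph{stable} if, for each $\epsilon>0$, there is a neighborhood of
it such that solutions starting there, at any $t_0$, remain within $\epsilon$
of it. It is \emph{globally attractive} if all solutions converge to it.
Attractiveness is \emph{uniform in the initial time} if, for each initial state
and each $\epsilon>0$, the time needed to come and remain within $\epsilon$ of
the point is bounded independently of $t_0$.

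For a closed set, let $d^t$ be the largest distance of the state from the set
over the window at $t$. The set is \emph{globally uniformly asymptotically
stable} if all solutions satisfy $d^t\le\beta(d^{t_0},t-t_0)$ for a single
function $\beta$ of class $\mathcal{KL}$.

\section{Distributed Minimum Sharing}\label{s.law}

\subsection{Problem Formulation}
\begin{problem}\label{p.1}
Find continuous update laws of fixed dimension, tuned from local data, with
the following property. For every $B$ and for $\delta=0$, a set of equilibria
at which all the estimates equal $\uM$ is globally uniformly asymptotically
stable.
\end{problem}

\subsection{Standing Assumption}
Define
\[
I^\star:=\{i\in\cN\mid\M_i=\uM\},\qquad
\gamma:=\min_{i\notin I^\star}(\M_i-\uM),
\]
with $\gamma:=\infty$ if $I^\star=\cN$.

\begin{assumption}[Connectedness]\label{a.con}
Every agent is reachable from some agent in $I^\star$.
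\end{assumption}
For bidirectional links this is Assumption~1 of \cite{BP}. For one-way links
we orient paths along the flow of information. The assumption is then
necessary, since an agent that violates it would not notice a decrease of the
numbers held in $I^\star$.

\subsection{The Update Laws}
Agent $i$ stores an \emph{estimate} $x_i\in\R$ and a \emph{counter}
$v_i\in\R$. It computes the consensus term
\begin{equation}\label{e.y}
y_i:=x_i+k_i\sum_{j\in[i]}(x_j-x_i)
\end{equation}
and updates its state by
\begin{equation}\label{e.law}
\begin{aligned}
\ell_i&:=\M_i-v_i+\min_{j\in[i]}v_j, &\qquad x_i^+&=\Pi_{[\ell_i,\M_i]}[y_i],\\
p_i&:=(\ell_i-y_i)_+, & v_i^+&=v_i+p_i .
\end{aligned}
\end{equation}
Note that $\ell_i\le\M_i$, because $i\in[i]$. These laws are piecewise affine
and globally Lipschitz. Each gain satisfies\footnote{Equality is allowed in
\cite{BP}, but it must be excluded for \eqref{e.BP} as well. Take two mutually
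connected agents with $k_1=k_2=1$ and $2$-periodic signals, with $h_1$ zero
exactly at even times and $h_2$ zero exactly at odd times. If
$\max\{\mu_1,\mu_2\}\le x_2^0<\uM$, then $x_2^{2n}=x_2^0$ for all $n$.}
\begin{equation}\label{e.k}
k_i>0,\qquad k_i\card([i]\setminus i)<1,
\end{equation}
for instance $k_i=1/\card[i]$. Thus $y_i=\sum_{j\in[i]}a_{ij}x_j$, with
positive weights that sum to one. We denote by $\alpha$ the least of all these
weights.

The floor $\ell_i$ takes the place of $\mu_i$, and the counter accumulates the
\emph{pushes} $p_i$ that the floor gives to the estimate. An agent whose
counter is the least in its neighborhood has $\ell_i=\M_i$, so the network
cannot rest below $\uM$. If $\M_i>\uM$, the pushes raise the counter of this
agent, and its floor eventually drops.

\subsection{The Steady States}
Define the closed sets
\[
\cW:=\Big\{w\in\R^N\ \Big|\ w_i\ge\min_{j\in[i]}w_j+\M_i-\uM,\ \forall i\in\cN\Big\},
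\qquad \cA:=\{\uM\one\}\times\cW .
\]
On $\cA$ we have $\ell_i\le y_i=\uM$, so every point of $\cA$ is an
equilibrium. The elements of $\cW$ are real-valued analogues of the hop counts
used in \cite{AB,MADB}. The defining inequality is also a one-sided form of
the classical min-plus eigenvector equation \cite{BCOQ} for the map
$w\mapsto(\M_i+\min_{j\in[i]}w_j)_i$.

With maxima taken over $i\in\cN$ and $s\in[t-B,t]$, let
\begin{equation}\label{e.d}
\begin{aligned}
E^t&:=\max_{i,s}(\uM-x_i^s)_+, &\qquad U^t&:=\max_{i,s}(x_i^s-\uM)_+,\\
d_w^t&:=\max\big\{E^t,\,U^t,\,\max_s|v^s-w|\big\}, & d^t&:=\inf_{w\in\cW}d_w^t .
\end{aligned}
\end{equation}
The quantity $d^t$ measures how far the whole window is from a single
equilibrium in $\cA$. When $B>0$, we understand the stability of $\cA$ with
respect to this quantity.

Suppose that the numbers $\M_i$ and the estimates in the window lie in an
interval of length $R$, and that the counters in the window lie in $[a,a+R']$.
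Let $n_i\le N-1$ be the length of a shortest path from $I^\star$ to $i$. Then
$w_i:=a+Rn_i$ defines an element of $\cW$. Hence $\cW\neq\emptyset$ and
\begin{equation}\label{e.size}
d^t\le\max\{R',NR\}.
\end{equation}

\section{Convergence Results}\label{s.res}

\subsection{Main Result}

\begin{theorem}\label{t.main}
Let Assumption~\ref{a.con} and \eqref{e.k} hold, and let $B\in\N$. There is a
constant $C$, depending only on $N$, $B$ and $\alpha$, such that the following
claims hold for every $(B,\delta)$-solution of \eqref{e.y}--\eqref{e.law}
starting at any $t_0$, and for all $t\ge t_0$.
\begin{enumerate}
\item If $\delta=0$, then $d_w^t\le Cd_w^{t_0}$ for every $w\in\cW$, the pair
$(x^t,v^t)$ converges to a point of $\cA$, and
\[
\sum_{s\ge t_0}|x^s-\uM\one|\le Cd^{t_0}.
\]
\item If $2C\delta\le\gamma$, then
\[
d^t\le 8C^2d^{t_0}\,2^{-(t-t_0-2Cd^{t_0}/\gamma)_+/(3C)}+7C^3\delta .
\]
In particular, for $\delta=0$ the set $\cA$ is globally uniformly
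asymptotically stable.
\item For every $\delta\ge0$,
\[
|x^t-\uM\one|\le 2(4C)^{N+1}\Big(\frac{d^{t_0}}{1+t-t_0}+\delta\Big).
\]
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{s.pf}, and $C$ is given in \eqref{e.C}.

\subsection{Remarks on the Result}

Claims~1 and~2 solve Problem~\ref{p.1}. A single law gives both the uniform
stability and the exactness that \cite[Theorem~1]{BP} obtains from different
excitation signals. Every point of $\cA$ is stable, and the error decays
exponentially after a waiting time proportional to $d^{t_0}/\gamma$. Claim~3
does not involve $\gamma$, so it remains useful when several numbers are
nearly tied. Compared with \cite{BP}, we use a second variable, the set $\cA$
is not compact, and we do not claim that $x^t\ge\uM\one$ after a finite time.

The next corollary shows that, on strongly connected networks, the recovery
from a change of the numbers does not deteriorate with their past history.

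\begin{corollary}\label{c.track}
Consider \eqref{e.y}--\eqref{e.k} on a strongly connected network, with delays
and update times as in Definition~\ref{d.sol} and without transmission errors.
Let the $\M_i^t$ be arbitrary signals with values in an interval $J$ of length
$R$. Suppose that the initial estimates lie in $J$ and the initial counters in
an interval of length $R$. Then, for all $i\in\cN$ and $0\le T\le t-t_0$,
\[
\big|x_i^t-\min_j\M_j^t\big|\le2(4C)^{N+1}
\Big(\frac{(N+B)R}{1+T}+\max_{t-T\le s\le t}|\M^s-\M^t|\Big).
\]
\end{corollary}

Exactness also survives random losses, which produce unbounded delays.

\begin{corollary}\label{c.loss}
Consider \eqref{e.y}--\eqref{e.k} under Assumption~\ref{a.con}, with constant
numbers and no noise. At each step, let each link deliver either the current
state of its sender or nothing, and let each agent update with the last values
received. Suppose that, conditionally on the past, all the links deliver with
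probability at least $\pi>0$. Then, for all initial states and initially held
values, $x^t\to\uM\one$ almost surely.
\end{corollary}
Here each agent needs a buffer for each incoming link. Both corollaries are
proved in \ref{x.cor}.

\subsection{On the Number of Variables}
Consider synchronous laws with one variable per agent,
\begin{equation}\label{e.one}
z_i^{t+1}=f_i(t,z^t,\M_i),\qquad x_i^t=g_i(z_i^t),\qquad z_i^t\in\R .
\end{equation}
The maps may depend on the network, and $f_i$ may read the whole vector $z$.

\begin{theorem}\label{t.one}
Let $N\ge2$. No law \eqref{e.one} has any one of the following properties for
all $\M\in[1,2]^N$.
\begin{enumerate}
\item Each $g_i$ is the identity, and $\uM\one$ is stable and globally
attractive.
\item Each $g_i$ is the identity, each family
$(f_i(t,\cdot,\M_i))_{t\in\N}$ is equicontinuous at every point, and
$\uM\one$ is globally attractive uniformly in the initial time.
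\item The maps $f_i$ are time-invariant and jointly continuous, the maps $g_i$
are continuous, and every solution converges to a stable equilibrium at which
$x=\uM\one$.
\end{enumerate}
\end{theorem}
The proof is in \ref{x.one}. Item~2 covers \eqref{e.BP} with any bounded
signals $h_i$. By Theorem~\ref{t.main}, two variables give the property in
Item~3 on every strongly connected network. In this sense, the dimension of
\eqref{e.law} is optimal.

\subsection{On the Design of the Consensus Term}
The constant $C$ is exponential in $N$ and $B$ because of our estimate for the
linear averaging \eqref{e.y}. This term can be replaced. Give each agent a
third variable $\omega_i\in\R$, keep \eqref{e.law}, and use
\begin{equation}\label{e.fast}
\bar\omega_i:=\max_{j\in[i]}\omega_j,\qquad
y_i:=\min_{j\in[i]}(x_j+\bar\omega_i-\omega_j),\qquad
\omega_i^+=\bar\omega_i+p_i .
\end{equation}
The laws remain globally Lipschitz and now contain no parameter. The variable
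$\omega_i$ is a continuous counterpart of the sequence numbers used in routing
\cite{PB}: a received estimate is raised by the amount by which it lags.

\begin{theorem}\label{t.fast}
Let the network be strongly connected. In \eqref{e.d}, add to $U^t$ the
difference between the largest and the smallest value of $\omega_i^s$ over
$i\in\cN$ and $s\in[t-B,t]$. Then the bounds and the convergence statement of
Theorem~\ref{t.main} hold for \eqref{e.law}, \eqref{e.fast}, with
$C=O\big(N^4(B+1)^4\big)$.
\end{theorem}
The proof is in \ref{x.fast}. The constants in Claims~1 and~2 thus become
polynomial. The one in Claim~3 does not.

\section{Examples}\label{s.ex}
Both examples use \eqref{e.y}--\eqref{e.law} with two agents, $k_i=1/2$ and
$B=\delta=0$.

\subsection{Scenario 1: An Increase of the Minimum}
Let the agents hear each other and rest at $x=(0,0)$, $v=(0,2)$, with
$\M=(0,2)$. Let $\M_1$ jump to $1$. The first update gives $x=(1,0)$,
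$v=(1,2)$. The second gives $x=(1,1)$, $v=(3/2,5/2)$, which is an exact
equilibrium. Plain min-consensus would remain at zero.

\subsection{Scenario 2: A Near Tie}
Let $[1]=\{1\}$, $[2]=\{1,2\}$, $\M=x^0=(0,\gamma)$ and $v^0=(\Delta,0)$, with
$0<\gamma\le\Delta$. Then $d^0\le\Delta$. Agent~1 never moves. While
$v_2\le\Delta$, each update gives $x_2^+=\gamma$ and $v_2^+=v_2+\gamma/2$. The
error therefore equals $\gamma$ for $t\le2\Delta/\gamma$, and the choice
$\gamma=\Delta/t$ gives the error $\Delta/t$ at a prescribed time $t\ge1$. For
this law, the orders $d^{t_0}/\gamma$ in Claim~2 and $1/t$ in Claim~3 cannot be
improved.

\section{Concluding Remarks}\label{s.con}
The compromise between exactness and uniformity comes from using the estimate
as the only state. One counter per agent removes it on fixed directed networks
with bounded delays, together with the need for a lower bound on $\uM$.

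Some limitations remain. Under persistent noise or persistently varying
numbers, the estimates obey our bounds but the counters may grow without
bound. Theorem~\ref{t.main} applies after a last change of topology, but we
prove nothing under persistent switching. Finally, we do not know whether two
variables suffice for polynomial constants.

\section{Proof of Theorem~\ref{t.main}}\label{s.pf}

The proof has three steps. Errors from below decay whatever the counters do.
This bounds the growth of the counters, hence the total push, hence the errors
from above. Finally, an interval with small errors and small pushes forces the
state close to $\cA$.

Subtracting a constant from all the numbers and estimates leaves the laws
unchanged, so we assume $\uM=0$. Put $m:=2B+1$. For $s\in\cT_i$, let $y_i^s$,
$\ell_i^s$ and $p_i^s$ be the quantities computed by agent $i$, and let
$\hat v_i^s$ be the least of the counter values it uses. Set $p_i^s:=0$ for
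$s\notin\cT_i$, and $p^s:=\sum_ip_i^s$. For $s\in\cT_i$,
\begin{gather}
x_i^{s+1}=\min\{\M_i^s,\,y_i^s+p_i^s\}\ge\ell_i^s,\label{e.x}\\
v_i^{s+1}=v_i^s+p_i^s=\max\{v_i^s,\ \hat v_i^s+\M_i^s-y_i^s\},\label{e.v}\\
-E^s-\delta\le y_i^s\le U^s+\delta.\label{e.yb}
\end{gather}
In particular, the counters are nondecreasing from $t_0$ on.

For $t\ge t_0$, call an update \emph{$t$-fresh} if it occurs at some
$s\in[t+B,t+2B]$. Every agent has one. It uses only states from times in
$[t,s]$, and $s+1\le t+m$. For a $t$-fresh update,
\begin{equation}\label{e.fresh}
\hat v_i^s\ge\min_{j\in[i]}v_j^t-\delta .
\end{equation}
Call $i$ a \emph{local minimizer} of $v^t$ if $v_i^t=\min_{j\in[i]}v_j^t$. At a
$t$-fresh update of such an agent, \eqref{e.x}, \eqref{e.fresh} and
$\M_i^s\ge-\delta$ give
\begin{equation}\label{e.trap}
x_i^{s+1}\ge-2\delta-\sum_{r=t}^{s-1}p_i^r .
\end{equation}
This inequality is the key to the following lemma, proved in \ref{x.con}.

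\begin{lemma}\label{l.con}
Let $L:=Nm+B$ and $q:=\alpha^L/m$. For $(Z^s,b^s)=(E^s,\delta)$ and for
$(Z^s,b^s)=(U^s,p^s+\delta)$, and for all $t\ge t_0$ and $n\ge0$,
\begin{equation}\label{e.con}
Z^{t+n}\le4Z^t+4\sum_{s=t}^{t+n-1}b^s,\qquad
Z^{t+L}\le(1-q)Z^t+4\sum_{s=t}^{t+L-1}b^s .
\end{equation}
\end{lemma}
The rest of this section uses the consensus term only through \eqref{e.yb} and
\eqref{e.con}. Define
\begin{equation}\label{e.C}
\Gamma:=8L/q,\qquad C_1:=3N\Gamma^2,\qquad C:=\lceil3Nm^2C_1\rceil .
\end{equation}

\subsection{Proof of Claim 1}

\begin{lemma}\label{l.sum}
For all $\delta\ge0$, $w\in\cW$, $t\ge t_0$ and $T\ge0$,
\begin{equation}\label{e.sum}
d_w^{t+T}\le C_1(d_w^t+T\delta),\qquad
\sum_{s=t}^{t+T-1}(E^s+U^s+p^s)\le C_1(d_w^t+T\delta).
\end{equation}
The same inequalities hold with $d$ in place of $d_w$.
\end{lemma}

\begin{proof}
For either pair $(Z,b)$, let $\Sigma:=\sum_{s=t}^{t+T}Z^s$ and
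$\bar b:=\sum_{s=t}^{t+T-1}b^s$. Bound the terms with $s<t+L$ by the first
inequality in \eqref{e.con}, and the others by the second. This gives
$\Sigma\le4L(Z^t+\bar b)+(1-q)\Sigma+4L\bar b$, so
\begin{equation}\label{e.gain}
\sum_{s=t}^{t+T}Z^s\le\Gamma\Big(Z^t+\sum_{s=t}^{t+T-1}b^s\Big).
\end{equation}
With $\varrho:=d_w^t+T\delta$, we obtain $\sum_{s=t}^{t+T}E^s\le\Gamma\varrho$.

Let $\sigma^s:=d_w^t+\sum_{r=t}^{s-1}(E^r+3\delta)$. We claim that
\begin{equation}\label{e.bar}
w-d_w^t\one\le v^s\le w+\sigma^s\one,\qquad s\ge t-B.
\end{equation}
This holds on the window at $t$, and the lower bound persists because the
counters do not decrease. Suppose that the upper bound holds up to time
$s\ge t$. If $s\in\cT_i$, then \eqref{e.yb} and $w\in\cW$ give
\[
\hat v_i^s+\M_i^s-y_i^s\le\min_{j\in[i]}w_j+\M_i+\sigma^s+E^s+3\delta
\le w_i+\sigma^{s+1}.
\]
By \eqref{e.v}, the upper bound holds at $s+1$, which proves \eqref{e.bar}.

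Since $\sigma^{t+T}\le(\Gamma+3)\varrho$ and $\Gamma\ge8$, it follows that
\[
\sum_{s=t}^{t+T-1}p^s=\sum_{i\in\cN}(v_i^{t+T}-v_i^t)\le2N\Gamma\varrho .
\]
Then \eqref{e.gain} gives $\sum_{s=t}^{t+T}U^s\le\Gamma(1+2N\Gamma)\varrho$.
The three sums add up to at most $3N\Gamma^2\varrho$. Together with
\eqref{e.bar}, this proves both inequalities in \eqref{e.sum}. The last
statement follows by taking the infimum over $w$. \EOP
\end{proof}

For $\delta=0$, Lemma~\ref{l.sum} gives the two bounds of Claim~1. It also
shows that $E$, $U$ and $p$ are summable. Hence $x^t\to0$, and $v^t$ converges
to some $v^\infty$. Passing to the limit in \eqref{e.v} along $\cT_i$ gives
$v_i^\infty\ge\min_{j\in[i]}v_j^\infty+\M_i$. Thus $v^\infty\in\cW$.

\subsection{Proof of Claim 2}

\begin{lemma}\label{l.ret}
Let $t\ge t_0$ and $T\ge1$ satisfy $C(d^t/T+\delta)<\gamma$. Then there is
$t'\in[t+1,t+T+B]$ such that $d^{t'}\le C(d^t/T+\delta)$.
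\end{lemma}

\begin{proof}
Let $\varepsilon^s:=3\delta+\sum_{r=s}^{s+2B}(E^r+U^r+p^r)$. By
Lemma~\ref{l.sum},
\[
\sum_{s=t+1}^{t+T}\varepsilon^s\le3T\delta+mC_1\big(d^t+(T+m)\delta\big)
\le3m^2C_1(d^t+T\delta).
\]
So there is $s\in[t+1,t+T]$ for which $\varepsilon:=\varepsilon^s$ satisfies
$N\varepsilon\le C(d^t/T+\delta)<\gamma$.

Take an $s$-fresh update of agent $i$, at time $r$. By
\eqref{e.v}--\eqref{e.fresh},
$v_i^{r+1}\ge\min_{j\in[i]}v_j^s+\M_i-U^r-3\delta$. Subtracting the pushes of
$i$ during $[s,r]$ yields
\[
v_i^s\ge v_{j(i)}^s+\M_i-\varepsilon,
\]
where $j(i)$ minimizes $v_j^s$ over $[i]$. If $i\notin I^\star$, then
$\M_i\ge\gamma>\varepsilon$, so $v_{j(i)}^s<v_i^s$. Iterating $i\mapsto j(i)$
therefore reaches $I^\star$ for the first time after some number $n_i\le N-1$
of steps, with $n_i=0$ on $I^\star$.

Set $w_i:=v_i^s+n_i\varepsilon$. For $i\notin I^\star$ we have
$n_{j(i)}=n_i-1$, so $w_i\ge w_{j(i)}+\M_i$. For $i\in I^\star$ the inequality
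defining $\cW$ is automatic. Thus $w\in\cW$. On $[s,s+B]$ the counters move by
at most $\varepsilon$, and $E^{s+B},U^{s+B}\le\varepsilon$. Hence
$d_w^{s+B}\le N\varepsilon$, and we take $t':=s+B$. \EOP
\end{proof}

\begin{lemma}\label{l.loc}
Suppose that $2C\delta\le\gamma$ and that $d^{t'}<\gamma$ for some
$t'\ge t_0$. Then
\[
d^t\le2C\,2^{-(t-t')/(3C)}d^{t'}+5C^2\delta,\qquad t\ge t'.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l.ret} repeatedly with $T=2C$. We obtain times
$t'=s_0<s_1<\cdots$ with $s_{n+1}-s_n\le2C+B\le3C$ and
$d^{s_{n+1}}\le d^{s_n}/2+C\delta<\gamma$. Hence
$d^{s_n}\le2^{-n}d^{t'}+2C\delta$. If $s_n\le t<s_{n+1}$, then
$n+1>(t-t')/(3C)$, and Lemma~\ref{l.sum} gives $d^t\le C(d^{s_n}+3C\delta)$.
The bound follows. \EOP
\end{proof}

Now let $2C\delta\le\gamma$ and $T:=\lfloor2Cd^{t_0}/\gamma\rfloor+1$. Then
$C(d^{t_0}/T+\delta)<\gamma$, so Lemma~\ref{l.ret} gives $t'\le t_0+T+B$ with
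$d^{t'}<\gamma$. Since $(T-1)\delta\le d^{t_0}$ and $B+1\le C$,
Lemma~\ref{l.sum} gives $d^t\le2Cd^{t_0}+C^2\delta$ on $[t_0,t']$. Using
Lemma~\ref{l.loc} from $t'$ on, we obtain
\[
d^t\le4C^2d^{t_0}\,2^{-(t-t_0-T-B)_+/(3C)}+7C^3\delta,\qquad t\ge t_0 .
\]
Claim~2 follows because $T+B\le2Cd^{t_0}/\gamma+C$.

\subsection{Proof of Claim 3}
We treat the numbers close to the minimum as perturbed ties. Fix $t\ge t_0$
and let $\theta_0:=\delta+d^{t_0}/(1+t-t_0)$. If $\theta_0=0$ or $t-t_0<m$,
Lemma~\ref{l.sum} gives $d^t\le Cm\theta_0$, which suffices.

Otherwise, consider the $N$ disjoint real intervals
$((4C)^n\theta_0,(4C)^{n+1}\theta_0]$, $n=0,\dots,N-1$. At most $N-1$ of the
numbers $\M_i$ are positive, so one of these intervals, say
$(\theta,4C\theta]$, contains none of them. Define $\tilde\M_i:=0$ if
$\M_i\le\theta$, and $\tilde\M_i:=\M_i$ otherwise. We mark the quantities
associated with $\tilde\M$ by a tilde.

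The minimum is still zero, and $\tilde I^\star\supset I^\star$, so
Assumption~\ref{a.con} still holds. The given solution is a
$(B,\tilde\delta)$-solution for $\tilde\M$ with $\tilde\delta:=2\theta$, and
$\tilde\gamma>4C\theta=2C\tilde\delta$. Moreover, $\tilde\M\le\M$ implies
$\tilde\cW\supset\cW$, so $\tilde d^{t_0}\le d^{t_0}$.

Let $T:=t-t_0-B\ge(1+t-t_0)/2$. Then
$C(\tilde d^{t_0}/T+\tilde\delta)\le4C\theta<\tilde\gamma$. By
Lemma~\ref{l.ret}, $\tilde d^{t'}\le4C\theta$ for some $t'\in[t_0,t]$. By
Lemma~\ref{l.loc},
\[
|x^t|\le\tilde d^t\le18C^2\theta\le18C^2(4C)^{N-1}\theta_0\le2(4C)^{N+1}\theta_0 .
\]
This completes the proof of Theorem~\ref{t.main}. \EOP

\appendix

\section{Proof of Lemma~\ref{l.con}}\label{x.con}

\emph{Propagation.} We first prove a version of the usual estimate for
asynchronous averaging \cite{BT}. Fix $t\ge t_0$. Let $z_i^s\ge0$ and
$c^s\ge0$ satisfy, for $s\ge t$,
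\begin{equation}\label{e.avg}
z_i^{s+1}\le\sum_{j\in[i]}a_{ij}z_j^{\tau_{ij}(s)}+c^s\quad(s\in\cT_i),
\qquad z_i^{s+1}=z_i^s\quad(s\notin\cT_i).
\end{equation}
Let $Z^s$ be the maximum of $z$ over all agents and the window at $s$, and put
\[
\beta^s:=\sum_{r=t}^{s-1}c^r,\qquad \phi_i^s:=Z^t+\beta^s-z_i^s .
\]
Then $\phi_i^{s+1}\ge\sum_ja_{ij}\phi_j^{\tau_{ij}(s)}$ at updates, and
$\phi_i^{s+1}\ge\phi_i^s$ otherwise. By induction, $\phi_i^s\ge0$ for all
$s\ge t-B$. Thus $Z^s\le Z^t+\beta^s$ and $\phi_i^{s+1}\ge\alpha\phi_i^s$ for
$s\ge t$.

Let $\eta\ge0$, and suppose that every agent is reachable from an agent $j$
with $\phi_j^s\ge\eta$ for some $s\in[t,t+m]$. We claim that
\begin{equation}\label{e.prop}
Z^{t+L}\le Z^t+\beta^{t+L}-\alpha^L\eta .
\end{equation}
For $s\ge t$, write $P(j,s)$ for the statement that
$\phi_j^r\ge\alpha^{r-t}\eta$ for all $r\ge s$. The agents $j$ just mentioned
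satisfy $P(j,t+m)$. If $P(j,s)$ holds and $j\in[i]$, then an $s$-fresh update
of $i$ at time $r$ gives
$\phi_i^{r+1}\ge\alpha\phi_j^{\tau_{ij}(r)}\ge\alpha^{r+1-t}\eta$. Hence
$P(i,s+m)$ holds. After at most $N-1$ such steps, $P(i,t+Nm)$ holds for all
$i$. Since the window at $t+L$ starts at $t+Nm$, \eqref{e.prop} follows.

\emph{Errors from above.} By \eqref{e.x}, $z_i^s:=(x_i^s)_+$ satisfies
\eqref{e.avg} with $c^s:=p^s+\delta$. Each $j\in I^\star$ updates at some
$s\in[t,t+B]$, and then $z_j^{s+1}\le\delta\le\beta^{s+1}$. So
$\phi_j^{s+1}\ge U^t$. By Assumption~\ref{a.con}, \eqref{e.prop} holds with
$\eta=U^t$. This proves \eqref{e.con} for $U$.

\emph{Errors from below.} Let $z_i^s:=(-x_i^s)_+$ and $c^s:=2\delta$. At an
update, \eqref{e.x} gives
\begin{equation}\label{e.def}
z_i^{s+1}\le\delta+\Big(\sum_{j\in[i]}a_{ij}z_j^{\tau_{ij}(s)}-p_i^s\Big)_+,
\end{equation}
which implies \eqref{e.avg}. Every agent is reachable from a local minimizer
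of $v^t$, as one sees by moving to a neighbor with a smaller counter for as
long as possible. Let $j$ be a local minimizer, with a $t$-fresh update at
time $s$. There are two cases.

If $p_j^r\le E^t/m$ for all $r\in[t,s-1]$, then \eqref{e.trap} and
$s-t\le m-1$ give $z_j^{s+1}\le2\delta+(m-1)E^t/m$. So
$\phi_j^{s+1}\ge E^t/m$.

Otherwise, $p_j^r>E^t/m$ for some $r\in[t,s-1]$, which is then an update time.
The sum in \eqref{e.def} at that update is at most $E^t+\beta^r$. So
$z_j^{r+1}\le\delta+E^t+\beta^r-E^t/m$, and $\phi_j^{r+1}\ge E^t/m$.

Thus \eqref{e.prop} holds with $\eta=E^t/m$. This proves \eqref{e.con} for
$E$. \EOP

\section{Proof of Theorem~\ref{t.one}}\label{x.one}

We use an indistinguishability argument of the kind customary in distributed
computing. For $a\in[1,2)$, let $\M':=(a,2,\dots,2)$ and
$\M'':=(2,a,2,\dots,2)$. Both have minimum $a$, and every agent holds the
number $2$ in at least one of them.

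\emph{Item 1.} Stability of $a\one$ for $\M'$ and $\M''$ gives
$f_i(t,a\one,2)=a$ for all $i$ and $t$. Then $a\one$ is also an equilibrium for
$\M=2\one$, so $2\one$ is not globally attractive.

\emph{Item 2.} The solutions for $\M'$ and $\M''$ converge to $a\one$. By
equicontinuity, $f_i(t,a\one,2)\to a$ as $t\to\infty$, for every $i$. Now let
$\M=2\one$ and $z^{t_0}=a\one$. By equicontinuity and induction on $n$, for
each fixed $n$ we have $z^{t_0+n}\to a\one$ as $t_0\to\infty$. This contradicts
uniformity in the initial time.

\emph{Item 3.} The level sets of $g_i$ are disjoint, so only countably many of
them contain a nondegenerate interval. Choose $a$ such that no $g_i^{-1}(a)$
contains one. Then every nonempty connected subset of
$Q:=\prod_ig_i^{-1}(a)$ is a single point. Let $\mathcal S$ be the set of
$\M\in[1,2]^N$ with minimum $a$. It is star-shaped about $a\one$, hence
connected.

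Fix $\M\in\mathcal S$, and let $F_\M$ be the update map. The limit of a
solution depends continuously on its initial state. Indeed, nearby solutions
enter any given neighborhood of the limit by continuity of the iterates, and
they then remain close to it by stability. The limits lie in $Q$ and $\R^N$ is
connected, so all solutions have the same limit $\bar z(\M)$.

Let $K$ be a closed ball centered at $\bar z(\M)$. By stability,
attractiveness and compactness, some iterate $F_\M^n$, $n\ge1$, maps $K$ into
its interior. For $\tilde\M\in\mathcal S$ close to $\M$, continuity gives
$F_{\tilde\M}^n(K)\subset K$, and hence $\bar z(\tilde\M)\in K$. Thus
$\bar z:\mathcal S\to Q$ is continuous, and therefore constant. Its value is an
equilibrium for both $\M'$ and $\M''$, hence also for $2\one$. The estimates at
this equilibrium equal $a\ne2$, a contradiction. \EOP

\section{Proof of Theorem~\ref{t.fast}}\label{x.fast}

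Let $\uM=0$, and let $U^t$ have its new meaning. Relations \eqref{e.x},
\eqref{e.v}, \eqref{e.fresh} and \eqref{e.trap} do not depend on the consensus
term. It therefore suffices to prove \eqref{e.yb} and \eqref{e.con} with
\[
q:=1/2,\qquad L:=2Nm+m+2B .
\]
Section~\ref{s.pf} then applies unchanged, and \eqref{e.C} gives
$C=O(N^4m^4)$.

\emph{Basic relations.} Let $\check x_j$ and $\check\omega_j$ be the values
used by agent $i$ at an update time $s$. We have
$\min_j\check x_j\le y_i^s\le x_i^s+\max_j\check\omega_j-\omega_i^s$, which
gives \eqref{e.yb}. With $\zeta_i:=\omega_i-x_i$, the update reads
\begin{equation}\label{e.oz}
\omega_i^{s+1}=\max_{j\in[i]}\check\omega_j+p_i^s,\qquad
\zeta_i^{s+1}=\max\Big\{\omega_i^{s+1}-\M_i^s,\
\max_{j\in[i]}(\check\omega_j-\check x_j)\Big\}.
\end{equation}
Hence $\omega_i$ and $\zeta_i$ are nondecreasing from $t_0$ on, and
$\omega_i^{s+1}\ge\omega_i^s+p_i^s$. Following fresh updates along paths, we
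obtain, for $r\ge t_0$ and $s\ge r+Nm$,
\begin{equation}\label{e.flood}
\min_i\omega_i^s\ge\max_i\omega_i^r-N\delta,\qquad
\min_i\zeta_i^s\ge\max_i\zeta_i^r-2N\delta .
\end{equation}

Fix $t\ge t_0$ and let $\beta^s:=\sum_{r=t}^{s-1}(p^r+\delta)$. In each step
$r$, the maximum of $\omega$ over the window grows by at most $p^r+\delta$, and
its minimum does not decrease. Since $\zeta_i$ is nondecreasing, we also have
$x_i^s\le x_i^t+\omega_i^s-\omega_i^t\le U^t+\beta^s$ for $s\ge t$. Therefore
$U^s\le2U^t+2\beta^s$. By \eqref{e.x} and \eqref{e.yb},
$E^s\le E^t+(s-t)\delta$. This proves the first inequality in \eqref{e.con}
for both pairs.

For the second inequality, define
\[
t_1:=t+B,\quad t_2:=t_1+Nm,\quad t_3:=t_2+m+Nm,\quad
\kappa:=\max_i\omega_i^{t_1},\quad\theta:=\max_i\zeta_i^{t_1}.
\]
By monotonicity, $\kappa$ and $\theta$ are also the maxima over the window at
$t_1$. The window at $t+L$ starts at $t_3$.

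\emph{Errors from above.} On $[t_2,t+L]$ we have
$\kappa-N\delta\le\omega_i^s\le\kappa+\beta^{t+L}$. An agent $j\in I^\star$
updates during $[t_2,t_2+B]$, so \eqref{e.oz} gives
$\zeta_j^{t_2+m}\ge\kappa-(N+1)\delta$. By \eqref{e.flood},
$\zeta_i^s\ge\kappa-(3N+1)\delta$ for all $i$ and all $s\ge t_3$. Since
$x=\omega-\zeta$,
\[
U^{t+L}\le2\beta^{t+L}+(4N+1)\delta\le4\beta^{t+L},
\]
where we used $\beta^{t+L}\ge L\delta$ and $L\ge2N+1$.

\emph{Errors from below.} We first show that
\begin{equation}\label{e.inv}
x_i^s\ge\min\{0,\,\omega_i^s-\theta\}-2(s-t)\delta,\qquad s\ge t .
\end{equation}
On $[t,t_1]$ this follows from $\zeta_i^s\le\theta$. It is preserved when an
agent does not update. At an update time $s\ge t_1$, the value $x_i^{s+1}$ is
either $\M_i^s\ge-\delta$, or $\check x_j+\omega_i^{s+1}-\check\omega_j$ for
some $j\in[i]$. In the latter case, the induction hypothesis at
$\tau:=\tau_{ij}(s)\in[t,s]$ gives
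\[
x_j^\tau\ge-2(s-t)\delta\qquad\text{or}\qquad
x_j^\tau-\omega_j^\tau\ge-\theta-2(s-t)\delta .
\]
The first alternative gives $x_i^{s+1}\ge-2(s+1-t)\delta$, because
$\omega_i^{s+1}\ge\check\omega_j$. The second gives
$x_i^{s+1}\ge\omega_i^{s+1}-\theta-2(s+1-t)\delta$. This proves \eqref{e.inv}.

Let $j$ minimize $v^{t_2}$, let $s$ be the time of a $t_2$-fresh update of $j$,
and put $P:=\sum_{r=t_2}^{s-1}p_j^r$. Using \eqref{e.trap}, \eqref{e.flood} and
$\theta\le\kappa+E^{t_1}$, we obtain
\begin{align*}
\omega_j^{s+1}&=x_j^{s+1}+\zeta_j^{s+1}\ge\theta-P-(2N+2)\delta,\\
\omega_j^{s+1}&\ge\omega_j^{t_2}+P\ge\theta-E^{t_1}+P-N\delta .
\end{align*}
Averaging these inequalities eliminates $P$. By \eqref{e.flood}, it follows
that $\omega_i^r\ge\theta-E^{t_1}/2-(3N+1)\delta$ for all $i$ and all
$r\ge t_3$. Now \eqref{e.inv} and $E^{t_1}\le E^t+B\delta$ give
\[
E^{t+L}\le E^t/2+(B+3N+1+2L)\delta\le E^t/2+4L\delta .
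\]
This completes the proof of \eqref{e.con}. \EOP

\section{Proofs of the Corollaries}\label{x.cor}

\emph{Corollary~\ref{c.track}.} By \eqref{e.x} and induction, all the
estimates and consensus terms remain in $J$. Let $\bar v$ be the largest
initial counter and put $u_i^s:=\max\{\bar v,v_i^s\}$. Then $u_i$ is
nondecreasing from $t_0-B$ on, and $u_i^s-R\le v_i^s\le u_i^s$. By \eqref{e.v},
\[
u_i^{s+1}\le\max\{u_i^s,\,u_j^s+R\},\qquad j\in[i].
\]
Thus $u_i$ grows by at most $R$ per step and, by induction,
$u_i^s\le u_j^s+R$ for $j\in[i]$. By strong connectedness, the entries of $u^s$
differ by at most $(N-1)R$. The counters in any window therefore lie in an
interval of length $(N+B)R$.

Take $\M^t$ as the nominal numbers. Then \eqref{e.size} gives
$d^{t-T}\le(N+B)R$. Apply Claim~3 from time $t-T$ with
$\delta=\max_{t-T\le s\le t}|\M^s-\M^t|$. This is legitimate because later
values of the signals do not affect $x^t$. \EOP

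\medskip
\emph{Corollary~\ref{c.loss}.} Let $\uM=0$. Define $E^t$, $U^t$ and $d_w^t$ by
taking the maxima in \eqref{e.d} over the current states and the values held
just before step $t$. For $(Z,b)=(E,0)$ and $(Z,b)=(U,p)$, every realization
satisfies $Z^{t+1}\le Z^t+b^t$.

With conditional probability at least $\pi^{N+1}$, all the links deliver at the
steps $t,\dots,t+N$. On this event the evolution during those steps is that of
a $(0,0)$-solution, and the values held afterwards are the states at time
$t+N$. Lemma~\ref{l.con} with $B=0$ then gives
\[
Z^{t+N+1}\le(1-\alpha^N)Z^t+4\sum_{s=t}^{t+N}b^s .
\]
The expectations of $Z$ and $b$ are finite, since a finite horizon has finitely
many outcomes. They therefore satisfy \eqref{e.con} with $L=N+1$ and
$q=\alpha^N\pi^{N+1}$, and hence also \eqref{e.gain}.

It follows that $\sum_tE^t$ has finite mean. The induction proving
\eqref{e.bar} applies to every realization, including the held counters, so
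$\sum_tp^t$ has finite mean. By \eqref{e.gain}, so does $\sum_tU^t$. Hence
$\sum_t|x^t|$ is almost surely finite, and $x^t\to0$ almost surely. \EOP

\end{document}
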